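# Most Exact Denoisers Generate Better When Sharpened

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models save time by drawing several tokens per step. Amin, Yin and Khanna (2026) proved that temperature one is then almost never optimal, even for an exact denoiser, but their theorem gives neither the direction of the correction nor its size. We determine both for typical targets. For every fixed reveal grid, the Lebesgue fraction of targets on which some temperature below one beats every temperature of at least one tends to one, whether the vocabulary or the sequence length grows. For all but a stretched-exponentially small fraction of $n$-gram models over a large vocabulary, sharpening removes a constant fraction of the output KL, and the gain is linear in the length. We compute the limiting error curve of these models. With a large number $N$ of equal rounds, its optimal inverse temperature is approximately $1+0.775\,n/N$. Exceptions are unavoidable: at every size, smoothing improves on temperature one for an open set of targets. We also answer a question of Amin et al. by showing that parallel sampling can lower entropy, already with three tokens.

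## 1 Introduction

A masked diffusion model (Sahoo et al., 2024) draws the tokens of each round independently, so its output law can be wrong even when all its predictions are right. Amin et al. (2026) found that a slightly lower temperature greatly improves the few-step samples of trained models. Their Theorem 2 explains why temperature should matter: outside a Lebesgue-null set of targets, temperature one is not a stationary point of the exact denoiser's output error.

That theorem does not explain why the temperature should go *down*. Its proof uses analyticity to show that a derivative is nonzero, which is equally consistent with smoothing and with a negligible gain. Their direct evidence for sharpening an exact denoiser is a symmetric two-token family, together with an enumeration in which 279 of 280 small Dirichlet targets preferred it.

We prove that this pattern holds with probability tending to one as the targets grow. The mechanism is that output error is measured on a mixture of reveal paths. Given a data sequence, the mixture favors paths that predict it well, and along those paths the exact denoiser looks underconfident.

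The paper makes three contributions.

1. **The direction of the correction.** An exact identity expresses the slope at temperature one through an information quantity (Theorem 1). For almost all large targets, the error strictly decreases as the temperature falls from infinity through one (Theorem 2a).
2. **Its size and its optimum.** For typical $n$-gram models, we prove a gain linear in the length, find the limiting error curve, and locate the global optimum on fine grids (Theorem 2b,c and Proposition 1).
3. **The exceptions.** The preference for sharpening fails on a set of positive measure at every size, and entropy inflation fails beyond two tokens (Proposition 2).

**Relation to prior work.** We use the setting of Amin et al. (2026), and Theorem 1 starts from their derivative formula. Lavenant and Zanella (2025), Chen et al. (2025) and Wainwright (2026) control factorization error through the schedule. Baule (2026) computes path error and generative perplexity for Markov data with untempered conditionals. Path error cannot reveal a benefit from temperature, since the exact denoiser minimizes it. Li and Shen (2026) study temperature, but compare a parallel decoder with its equally tempered sequential counterpart, whereas we compare with the data.

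Our proofs borrow the symmetrized-KL identity for Gibbs posteriors (Aminian et al., 2021), the cavity idea from spin glasses (Mézard et al., 1987), Lindeberg's replacement argument, and the convexity argument of Griffiths (1964). We derive the forms that we need.

## 2 The Slope at Temperature One Measures Information

**The sampler and its error.** Let $P$ have full support on $\mathcal V^L$, with $V=|\mathcal V|\ge2$ and $L\ge2$. A grid is a sequence $0=a_0<\dots<a_N=1$ with $N\ge2$. Put $\delta_k=a_k-a_{k-1}$. The reveal path $K=(K_1,\dots,K_L)$ has independent entries with $\Pr(K_i=k)=\delta_k$, and we call its law $\nu$. Position $i$ sees the set $A_i=\{j:K_j<K_i\}$.

The exact denoiser is $q^i(\cdot\mid x_A)=P(X_i=\cdot\mid X_A=x_A)$. At inverse temperature $\lambda\ge0$ it becomes $q^i_\lambda\propto(q^i)^\lambda$. The law along a path, the output law and the output error are

$$
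Q^K_\lambda(x)=\prod_iq^i_\lambda(x_i\mid x_{A_i}),\qquad \pi_\lambda=\mathbb E_KQ_\lambda^K,\qquad D(\lambda)=\mathrm{KL}(P\,\|\,\pi_\lambda).
$$

Sharpening means $\lambda>1$.

**Which path explains the data?** Draw $X\sim P$, then draw a path from the sampler's posterior given $X$. The joint law is $\mu(x,K)=P(x)\nu(K)Q_1^K(x)/\pi_1(x)$. Let $\bar\mu$ be its path marginal, and let $\eta(x,K)=\sum_iH(q^i(\cdot\mid x_{A_i}))$.

**Theorem 1 (Slope equals information plus entropy drift).** For every target and grid,

$$
-D'(1)=\mathrm{KL}(\mu\,\|\,P\otimes\bar\mu)+\mathrm{KL}(P\otimes\bar\mu\,\|\,\mu)+\big(\mathbb E_\mu\eta-\mathbb E_{P\otimes\bar\mu}\eta\big). \tag{1}
$$

In particular, suppose that $H(q^i(\cdot\mid x_A))$ depends on $i$ and $A$ but not on $x_A$. Then $D'(1)<0$ unless $P$ is a product law.

The proof is in Appendix A.2. The two divergences always favor sharpening. Only the dependence of predictive entropy on the visible values can oppose them.

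## 3 Sharpening Is Almost Always the Right Direction

### 3.1 Direction, gain and optimum

Fix $\alpha>0$. We use two notions of a typical target.

- An *unstructured target* is drawn from the symmetric Dirichlet$(\alpha)$ law on distributions over $\mathcal V^L$.
- A *random $n$-gram model* has one transition table, whose $V^{n-1}$ rows are independent symmetric Dirichlet$(\alpha)$ vectors. The first $n-1$ tokens are independent and uniform, and the table generates the rest. One table defines a target for every $L\ge n$.

For $\alpha=1$, both laws are normalized Lebesgue measure on the parameters.

A *window* is a set of $n$ consecutive positions, and there are $M=L-n+1$ windows. A window $e$ is *caught* if exactly one of its positions attains $\max_{i\in e}K_i$. We then write $\chi_e=1$, and otherwise $\chi_e=0$. Each window is missed with probability

$$
p=1-n\sum_k\delta_ka_{k-1}^{\,n-1}\in(0,1).
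$$

For $N$ equal rounds, $p=n/(2N)+O(N^{-2})$. Below, $\psi$ is the digamma function.

**Theorem 2 (Typical targets prefer sharpening).**

**(a) Direction.** Fix a grid and let $P$ be an unstructured target. Along any sequence with $V^L\to\infty$,

$$
\Pr\big(D'(\lambda)<0\text{ for all }\lambda\in[0,1]\big)\to1.
$$

On this event, some $\lambda>1$ is strictly better than every $\lambda\le1$. If $L\to\infty$, the interval $[0,1]$ can be replaced by any fixed $[0,\Lambda]$.

**(b) Gain.** Fix a grid and $n\ge2$. There are $\gamma,\kappa>0$ and $V_0$ such that, for $V\ge V_0$, a random $n$-gram model satisfies the following with probability at least $1-e^{-V^\kappa}$. Simultaneously for all $L\ge n$,

$$
D'(\lambda)\le-\gamma L\quad\text{on }[0,1+\gamma],\qquad D(1)-D(1+\gamma)\ge\gamma^2L\ge\gamma^3D(1).
$$

**(c) Optimum.** Fix $n\ge2$ and $\varepsilon>0$. There is $p_0>0$ such that, for each grid with $p\le p_0$, the constants in (b) can be chosen so that the following also holds. For all $L\ge n$, the error $D$ attains its minimum on $[0,\infty)$, and every minimizer $\lambda_\star$ satisfies

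$$
\lambda_\star-1=(1\pm\varepsilon)\frac{p}{\alpha\,\psi'(\alpha+1)},\qquad D(1)-D(\lambda_\star)=(1\pm\varepsilon)\frac{Mp^2}{2\alpha^2\,\psi'(\alpha+1)}.
$$

Here $1\pm\varepsilon$ denotes a factor in $[1-\varepsilon,1+\varepsilon]$.

The vocabulary threshold in (b) and (c) does not depend on the length. Under Lebesgue measure and with many equal rounds, (c) gives

$$
\lambda_\star\approx1+\frac{n}{2(\pi^2/6-1)N}\approx1+0.775\,\frac nN .
$$

The proofs are in Appendices A.4–A.6.

### 3.2 A large vocabulary makes the error curve explicit

Let $W$ be a gamma variable with shape $\alpha$ and mean one. Put

$$
\phi(\lambda)=\log\mathbb EW^\lambda,\qquad Y=W^\lambda e^{-\phi(\lambda)},\qquad \mathbb E_*f(W)=\mathbb E[Wf(W)].
$$

Give each window an independent weight $W_e$ with the size-biased law $\mathbb E_*$, define $Y_e$ accordingly, and set

$$
\bar D(\lambda)=\mathbb E_*\Big[\sum_e\log W_e-\log\mathbb E_K\prod_eY_e^{\chi_e}\Big]. \tag{2}
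$$

**Proposition 1 (The limiting error curve).** Fix $n\ge2$ and $\Lambda\ge2$. There are $\kappa>0$ and $\varepsilon_V\to0$ such that, for large $V$ and with probability at least $1-e^{-V^\kappa}$, a random $n$-gram model satisfies

$$
|D(\lambda)-\bar D(\lambda)|\le\varepsilon_VL
$$

for all $L\ge n$, all grids and all $\lambda\in[0,\Lambda]$. The same holds for an unstructured target with $L=n$.

The reason is that hidden neighbors average out. The sampler applies a window's tempered weight when it catches that window, and otherwise drops it (Appendix A.3). For bigrams with equal rounds, the $\chi_e$ are independent, and (2) is a one-dimensional integral for every $N$:

$$
\bar D(\lambda)=(L-1)\,\mathbb E_*\log\frac{W}{1/N+(1-1/N)Y}.
$$

The coefficient of $p$ in Theorem 2(c) equals $(\phi'(1)-\phi'(0))/\phi''(1)$. As a check, evaluating this expression for a weight uniform on $\{2s,2(1-s)\}$ gives the coefficient that Amin et al. found for two bits agreeing with probability $s$.

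## 4 Can Smoothing Ever Help?

One might hope that sharpening is the improving direction outside a null set at every size. One might also hope to derive this from entropy inflation. Amin et al. prove $H(\pi_1)\ge H(P)+(\sum_k\delta_k^2)\,I(X_1;X_2)$ for two tokens, and leave its extension to $L\ge3$ open (their Appendix C.2.3). Both hopes fail.

**Proposition 2 (Smoothing and entropy loss).** Fix any grid.

**(i) Smoothing can help.** For every $L,V\ge2$, a nonempty open set of full-support targets has $D'(1)>0$.

**(ii) Entropy can fall.** There is $\gamma>0$ such that, for every $L\ge3$ and $V\ge2$, some full-support target has

$$
H(\pi_1)\le H(P)+1-\gamma(L-2)\log V.
$$

By (i), the probability in Theorem 2(a) is below one at every finite size. By (ii), parallel sampling can lower entropy with three tokens and a large vocabulary, or with long binary sequences. Both constructions use a rare context that makes other tokens more predictable (Appendix A.7).

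## 5 Discussion and Conclusion

**Sharpening needs no miscalibration.** On typical large targets, the exact denoiser improves when it is sharpened. The criterion is forward KL to the data, which penalizes dropped modes.

**Missed windows set the temperature.** On fine grids, the optimal correction for an $n$-gram model is proportional to the probability of missing a window. It grows with the order $n$, shrinks with the number of rounds, and to leading order does not depend on the length.

**Scope and limitations.** Theorem 2 is asymptotic, and we do not compute $V_0$. At small sizes, the theorem of Amin et al. remains the general statement about nonstationarity. Random tables have nearly uniform token frequencies and short-range dependence, so the constant $0.775$ is not a prescription for text. Indeed, Tang et al. (2026) report that sharpening an oracle sampler worsens a transition-level error on a target derived from text. We do not treat learned denoisers or adaptive reveal rules.

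## Appendix A: Analysis of the Tempered Sampler

We prove Theorem 1 and Proposition 1 first, then parts (b), (c) and (a) of Theorem 2, and finally Proposition 2.

### A.1 Preliminaries: tempering and gamma weights

Logarithms are natural. Write $\mathrm{av}_i$ for the uniform average over $x_i$. If $z=Vq^i$, then $Vq_\lambda^i=z^\lambda/\mathrm{av}_iz^\lambda$, and

$$
\partial_\lambda\log q_\lambda^i=\log z-\mathbb E_{q^i_\lambda}\log z,\qquad \partial_\lambda^2\log q^i_\lambda=-\mathrm{Var}_{q^i_\lambda}(\log z). \tag{3}
$$

We realize Dirichlet vectors by normalizing independent copies of $W$. Since $\phi'(\lambda)=\psi(\alpha+\lambda)-\log\alpha$,

$$
\mathbb E\log W=\phi'(0),\qquad \mathbb E_*\log W=\phi'(1)=\phi'(0)+1/\alpha,\qquad \phi''(1)=\psi'(\alpha+1). \tag{4}
$$

Constants never depend on $L$ or $V$. We often use $M\le L\le nM$.

### A.2 Proof of Theorem 1: slope equals information plus entropy drift

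By (3), $\partial_\lambda\log Q^K_\lambda|_{\lambda=1}=\log Q_1^K+\eta$. Hence $-D'(1)=\mathbb E_\mu[\log Q_1^K+\eta]$. For each fixed $K$, the integrand has $P$-mean zero, because the conditionals are exact. Therefore

$$
-D'(1)=(\mathbb E_\mu-\mathbb E_{P\otimes\bar\mu})[\log Q^K_1+\eta].
$$

Now $\log Q_1^K(x)$ differs from $\log\frac{\mu(x,K)}{P(x)\bar\mu(K)}$ by a function of $x$ plus a function of $K$. These functions cancel because the two laws have the same marginals. This proves (1).

Under the entropy hypothesis, $\eta$ depends only on $K$, so the drift vanishes and $D'(1)\le0$. Equality forces $\mu=P\otimes\bar\mu$. Then $Q_1^K/\pi_1$ is constant in $x$, so all the laws $Q_1^K$ coincide. Compare the path that reveals everything in round one with the path that delays only position $i$. Their equality makes $X_i$ independent of the other tokens. This holds for every $i$, so $P$ is a product law. ∎

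### A.3 Proof of Proposition 1: the limiting error curve

Let $(W(y))_{y\in\mathcal V^n}$ be the independent weights behind the table, and write $W_e=W(x_e)$ for the weight that a sequence $x$ gives window $e$.

**Step 1: every context sees typical weights.** For $c\in\mathcal V^{2n-2}$, insert a symbol $v$ in the middle of $c$ and read the weights of the resulting $n$ windows. Let $\hat\mu_c$ be the law of this vector for uniform $v$. Put $\Phi(w)=w^s+|\log w|^s$ with $s=4n\Lambda+8$. Call the table *regular* if, for every $c$:

- the distribution function of $\hat\mu_c$ is uniformly within $2V^{-1/4}$ of that of $n$ independent copies of $W$;
- in each coordinate, the $\hat\mu_c$-mean of $\Phi$ is at most $\mathbb E\Phi(W)+1$.

At least $V-2n$ symbols $v$ do not occur in $c$. For these symbols, all the words read are distinct, because each word determines both $v$ and its position. Their weight vectors are therefore independent, with independent coordinates. Apply Hoeffding's inequality at the $V^n$ points whose coordinates are the $j/V$-quantiles of $W$, and use monotonicity between them. For each $c$, the first condition fails with probability at most $2V^ne^{-\sqrt V}$ when $V$ is large.

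For the second condition, the gamma tails give $\Pr(\Phi(W)>V^{1/4})\le C\exp(-V^{1/(4s)}/C)$. Each coordinate runs through $V$ distinct table entries. By Hoeffding's inequality, the average of $\min(\Phi,V^{1/4})$ over them exceeds $\mathbb E\Phi(W)+1$ with probability at most $e^{-2\sqrt V}$. A union bound over entries and contexts shows that the table is regular with probability at least $1-e^{-V^\kappa}$.

Assume regularity from now on. Here $o(1)$ tends to zero as $V\to\infty$, uniformly over regular tables, lengths, grids, contexts and $\lambda\in[0,\Lambda]$, and $o(L)$ means $L\cdot o(1)$.

The first condition gives weak convergence of $\hat\mu_c$, and the second gives uniform integrability. Thus $\hat\mu_c$-means converge uniformly over any locally equicontinuous family bounded by $C(1+\sum_j\Phi(w_j))^{1/2}$. In particular, for any set $F$ of windows containing $i$,

$$
\mathrm{av}_i\prod_{e\in F}W_e^\lambda=e^{|F|\phi(\lambda)+o(1)}. \tag{5}
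$$

The row averages of the table are therefore $e^{o(1)}$. So both models have the form $P\propto\prod_eT_e(x_e)$ with $T_e=W_ee^{o(1)}$.

**Step 2: hidden neighbors average out.** Fix $i\notin A$ and let $F=\{e:i\in e\subseteq A\cup\{i\}\}$. Let $J$ consist of the positions outside $A\cup\{i\}$ that share a window with $i$, so $|J|\le2n-2$. Condition on all tokens outside $J\cup\{i\}$. The conditional law of $x_i$ is proportional to

$$
\prod_{e\in F}T_e\cdot\mathrm{av}_{x_J}\prod_{e\cap J\ne\emptyset}T_e.
$$

Average over the positions of $J$ one at a time. By (5), each average replaces the remaining factors that contain that position by $e^{o(1)}$. So the whole average is $e^{o(1)}$.

Normalizing with (5), the conditional probability is $V^{-1}e^{o(1)}\prod_{e\in F}W_e$. This estimate involves only $x_{A\cup\{i\}}$, so it survives removal of the extra conditioning. Tempering and using (5) once more gives

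$$
Vq_\lambda^i(x_i\mid x_A)=e^{o(1)}\prod_{e\in F}Y_e. \tag{6}
$$

For a path $K$, let $F_i$ be the set $F$ obtained from $A=A_i$. The sets $F_i$ partition the caught windows. For the left-to-right order, the corresponding sets partition all windows. Multiplying (6) over positions gives

$$
\log V^LQ_\lambda^K=\sum_e\chi_e\log Y_e+o(L),\qquad \log V^LP=\sum_e\log W_e+o(L).
$$

Hence $D(\lambda)=\mathbb E_P\Psi((W_e)_e)+o(L)$, where $\Psi$ is the integrand of (2).

**Step 3: replace the weights one at a time.** The function $\Psi$ is $(1+\Lambda)$-Lipschitz in each $\log W_e$. Suppose that $e$ ends at position $i$. By (6) and Step 1,

$$
\mathbb E_P[f(W_e)\mid X_{<i}]=\mathbb E_*f(W)+o(1), \tag{7}
$$

uniformly over $f$ that are $(1+\Lambda)$-Lipschitz in $\log w$. To apply Step 1, first subtract $f(1)$. Formula (7) also holds for $f(w)=w$.

Replace the weights by independent size-biased ones, going from the last window to the first. Averaging over weights already replaced preserves the Lipschitz bound, and the earlier weights are functions of $X_{<i}$. By (7), each replacement costs $o(1)$. Thus $D=\bar D+o(L)$. ∎

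### A.4 Proof of Theorem 2(b): the gain is linear in the length

In Steps 1 and 2, the $W_e$ are the independent size-biased weights of (2).

**Step 1: remove one window.** Define the cavity probability

$$
p_e=\frac{\mathbb E_K\big[(1-\chi_e)\prod_{f\ne e}Y_f^{\chi_f}\big]}{\mathbb E_K\prod_{f\ne e}Y_f^{\chi_f}}.
$$

It is independent of $W_e$. Differentiating (2) gives

$$
-\bar D'(\lambda)=\sum_e\mathbb E_*G(p_e,\lambda),\qquad G(t,\lambda)=\mathbb E_*\Big[\frac{(1-t)Y}{t+(1-t)Y}\big(\log W-\phi'(\lambda)\big)\Big]. \tag{8}
$$

The fraction lies in $[0,1]$, and its $\lambda$-derivative is at most $|\log W-\phi'(\lambda)|$ in absolute value. So $G$ is continuous on $[0,1]\times[0,\Lambda]$, and it is Lipschitz in $\lambda$ uniformly in $t$.

Write $f\sim e$ for the at most $2n-2$ other windows that meet $e$, and put

$$
\Pi=\prod_{f\sim e}Y_f^{\chi_f-1},\qquad B_e=\prod_{f\sim e}\max(Y_f,1/Y_f).
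$$

Let $\mathbb E_0$ average over $K$ under $\nu$ tilted by $\prod_{f\cap e=\emptyset}Y_f^{\chi_f}$. This tilt does not involve the rounds in $e$, so $\Pr_0(\chi_e=0)=p$. Hence

$$
p_e=p\,\frac{\mathbb E_0[\Pi\mid\chi_e=0]}{\mathbb E_0\Pi}. \tag{9}
$$

Since $\max_K\Pi/\min_K\Pi\le B_e$, this formula and its analogue for $1-p_e$ give

$$
p/B_e\le p_e\le pB_e,\qquad 1-p_e\ge(1-p)/B_e. \tag{10}
$$

The variables $B_e$ are tight, uniformly in $e$, $L$ and $\lambda\le\Lambda$.

**Step 2: each window favors sharpening.** Tilt the original gamma law by $Y$. Under the tilted law, $\log W$ has mean $\phi'(\lambda)$, and

$$
G(t,\lambda)=(1-t)\,\mathrm{Cov}\Big(\frac{W}{t+(1-t)Y},\ \log W\Big).
$$

For $0<t<1$ and $\lambda\le1$, both arguments are strictly increasing in $W$. Therefore $G(t,\lambda)>0$.

Choose $b$ with $\Pr(B_e\le b)\ge1/2$ for all $\lambda\le2$. The function $G$ has a positive minimum on $[p/b,\,1-(1-p)/b]\times[0,1]$. For $\lambda\in[1,2]$, we have $G(t,\lambda)\ge G(t,1)-C(\lambda-1)$. By (8) and (10), there is $\gamma_0\in(0,1)$ such that, for all $L$,

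$$
\bar D'(\lambda)\le-\gamma_0M\quad\text{on }[0,1+\gamma_0].
$$

**Step 3: transfer the slope to finite vocabularies.** By (6) and regularity, the variances in (3) are uniformly bounded. So $\partial^2_\lambda\log Q_\lambda^K\ge-CL$. The second derivative of $\log\pi_\lambda$ is the posterior mean of these second derivatives plus a variance. Hence $D''\le CL$.

For fixed $h>0$ and $h\le\lambda\le1+\gamma_0$, Proposition 1 now gives

$$
D'(\lambda)\le\frac{D(\lambda)-D(\lambda-h)}h+CLh\le-\gamma_0M+CLh+o(L)/h.
$$

For $\lambda<h$, use $D'(\lambda)\le D'(0)+CLh$. At $\lambda=0$ all paths produce the uniform law, so the posterior on paths is $\nu$. Then (3), (4), (6) and (7) give

$$
-D'(0)=(1-p)M/\alpha+o(L).
$$

Choose $h$ small and then $V$ large. This proves $D'\le-\gamma L$ on $[0,1+\gamma]$ for some $\gamma>0$, and integration gives the gain $\gamma^2L$.

Finally, Jensen's inequality in (2) gives

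$$
D(1)\le pM\phi'(1)+o(L). \tag{11}
$$

After decreasing $\gamma$, this is at most $L/\gamma$. The whole proof applies equally to an unstructured target with $L=n$. ∎

### A.5 Proof of Theorem 2(c): the optimal temperature

**Step 1: exclude very low temperatures.** Let $t=20n\,\mathbb E_*W$, and let $Z(x)$ count the windows with $W(x_e)>t$. By (7) and Markov's inequality, $\mathbb E_PZ\le L/(20n)+o(L)$.

Suppose $F_i\ne\emptyset$ and put $z=Vq^i$. By (6) and regularity, $z\ge4t^n$ on at least a fraction $c_0=c_0(n,\alpha)>0$ of the symbols. Thus $q^i_\lambda(z\le2t^n)\le2^{-\lambda}/c_0$. Choose $\Lambda\ge2+\alpha$ so that this is at most $1/10$ for all $\lambda\ge\Lambda$.

When $z>2t^n$, (6) shows that some window of $F_i$ is counted by $Z$. Draw the tokens in order of their rounds and use $0.1+0.9/e<1/2$. This gives

$$
\mathbb E_{Q_\lambda^K}e^{-Z}\le2^{-\#\{i:F_i\ne\emptyset\}}.
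$$

There are $\lfloor L/n\rfloor\ge L/(2n)$ disjoint windows. They are caught independently, and the caught ones belong to different sets $F_i$. So $\mathbb E_{\pi_\lambda}e^{-Z}\le((1+p)/2)^{\lfloor L/n\rfloor}$.

For $p\le1/5$, large $V$ and all $\lambda\ge\Lambda$, the variational inequality for KL gives

$$
D(\lambda)\ge-\mathbb E_PZ-\log\mathbb E_{\pi_\lambda}e^{-Z}\ge L/(6n).
$$

By (11), this exceeds $D(1)$ when $p$ is small. Hence the minimum is attained, and every minimizer lies in $[0,\Lambda]$.

**Step 2: expand the limiting slope.** In this step, the weights are those of (2), and limits are taken as $p\to0$, uniformly in $L$, $e$ and the grid. By (10), $p_e\to0$ in probability. So (8) gives

$$
\bar D'(\lambda)/M=\phi'(\lambda)-\phi'(1)+o(1)\quad\text{uniformly on }[0,\Lambda]. \tag{12}
$$

For a finer estimate, write

$$
G(t,\lambda)=\phi'(1)-\phi'(\lambda)+t\,g(t,\lambda),\qquad g(t,\lambda)=-\mathbb E_*\frac{\log W-\phi'(\lambda)}{t+(1-t)Y}.
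$$

The denominator is at least $\min(1,Y)$, and $\mathbb E_*W^{-r}<\infty$ for $r<1+\alpha$. So $g$ is bounded and continuous on $[0,1]\times[0,1+\alpha/2]$. By (4), $g(0,1)=1/\alpha$. On this range of $\lambda$, the variables $B_e$ are bounded in $L^r$ for some $r>1$, because their factors are independent. By (10),

$$
\bar D'(\lambda)/M=\phi'(\lambda)-\phi'(1)+O(p)\quad\text{on }[0,1+\alpha/2]. \tag{13}
$$

Now let also $\lambda\to1$. We claim that $\mathbb E_*p_e/p\to1$.

Consider the numerator in (9). The tilt in $\mathbb E_0$ does not involve the weights $W_f$ with $f\sim e$. Also $\mathbb E_*Y^{-1}=e^{\phi(\lambda)+\phi(1-\lambda)}\to1$. Averaging over those weights first shows that the numerator has mean tending to one.

For the denominator, the proof of (10) applies to $\mathbb E_0$ with the omitted factors set to one. It gives $\Pr_0(\chi_f=0)\le pB_f$ for $f\sim e$. Hence

$$
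|\mathbb E_0\Pi-1|\le pB_e\sum_{f\sim e}B_f\to0\quad\text{in probability}.
$$

Both the numerator and the ratio in (9) are at most $B_e$, so uniform integrability proves the claim.

Since $g(p_e,\lambda)$ is bounded and tends to $1/\alpha$ in probability, uniform integrability also gives $\mathbb E_*[p_e\,g(p_e,\lambda)]=p(1/\alpha+o(1))$. Therefore, uniformly for bounded $s$,

$$
\bar D'(1+sp)/M=p\big(s\,\phi''(1)-1/\alpha+o(1)\big). \tag{14}
$$

**Step 3: locate the minimum.** Put $s_\star=1/(\alpha\phi''(1))$ and fix a small $\zeta>0$. Use (14) for bounded $s$, (13) on the rest of $[0,1+\alpha/2]$, and (12) beyond. Since $\phi''>0$, there is $c_\zeta>0$ such that, for small $p$:

- $\bar D'\le-c_\zeta pM$ on $[0,\,1+(s_\star-\zeta)p]$;
- $\bar D'\ge c_\zeta pM$ on $[1+(s_\star+\zeta)p,\,\Lambda]$.

Fix such a grid. By Proposition 1, for large $V$ the quantity $\sup_{[0,\Lambda]}|D-\bar D|$ is an arbitrarily small multiple of $p^2M$. Every minimizer of $D$ then lies within $2\zeta p$ of $1+s_\star p$.

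Integrating (14) gives

$$
\bar D(1)-\bar D(1+sp)=Mp^2\big(s/\alpha-s^2\phi''(1)/2+o(1)\big).
$$

Taking $\zeta$ small in terms of $\varepsilon$ and using (4) proves both formulas. ∎

### A.6 Proof of Theorem 2(a): the direction for unstructured targets

By passing to subsequences, we may assume that either $L$ is fixed and $V\to\infty$, or $L\to\infty$. Appendix A.4 covers the first case. We treat $L\to\infty$ uniformly in $V\ge2$, for a fixed integer $\Lambda\ge1$. The slope is now very small, so every error must be compared with the size of the main term.

Write $P\propto W(x)$ with independent gamma weights, and let $\langle\cdot\rangle$ be the uniform average over $x$. Let $W_A$ be the average of $W$ over the coordinates outside $A$. It is a mean-one gamma variable of shape $\alpha V^{L-|A|}$. For a path $K$, put

$$
z_i=\frac{W_{A_i\cup\{i\}}}{W_{A_i}},\qquad u_i=\frac{z_i^\lambda}{\mathrm{av}_iz_i^\lambda},\qquad \rho_K=\prod_iu_i,\qquad \rho=\mathbb E_K\rho_K=V^L\pi_\lambda.
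$$

With a dot denoting $\partial_\lambda$,

$$
-\langle W\rangle D'(\lambda)=\langle W\dot\rho/\rho\rangle. \tag{15}
$$

Let $m$ be the size of the last nonempty round, and let $\sigma=\mathbb E_KV^{1-m}$. We show that (15) is a positive term of order at least $\sigma$, plus errors that are $o(\sigma)$ in probability.

**Step 1: estimates on the last round.** Put $\delta=\delta_N$. Since $2^{-\delta}<1-\delta/2$, we can choose $0<\theta'<\theta<\delta$ with $2^{-\theta'}<1-\delta/2$.

The size of round $N$ is Binomial$(L,\delta)$, and it equals $m$ unless it is zero. So $\Pr(m\le\theta L)$ is exponentially small. For large $L$ we also have

$$
\mathbb E2^{-m}\ge(1-\delta/2)^L-(1-\delta)^L\ge2^{-\theta'L}.
$$

Jensen's inequality then gives $\sigma\ge V^{1-\theta'L}$. Splitting at $m=\theta L$ and using Cauchy–Schwarz on the lower part,

$$
\big(\mathbb E\,mV^{(1-m)/2}\big)^2\le2L^2\Pr(m\le\theta L)\,\sigma+2L^2V^{1-\theta L}=o(\sigma). \tag{16}
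$$

We also have

$$
\mathbb E\big[m^3V^{-m/8}V^{1-m}\big]=o(\sigma). \tag{17}
$$

Indeed, $m^3V^{-m/8}\le CV^{-m/16}$, so the ratio of the left side to $\sigma$ is at most $CV^{-1/16}$. It therefore suffices to prove (17) for each fixed $V$. For fixed $k$, we have $\Pr(m\le k)\le C_kL^k(1-\delta)^L$. This is $o(\sigma)$, because $\sigma\ge(1-\delta+\delta/V)^L-(1-\delta)^L$. The paths with $m>k$ contribute at most $C2^{-k/16}\sigma$. Letting $k$ grow proves (17).

**Step 2: envelopes that do not depend on temperature.** Fix $K$, and take norms $\|\cdot\|_r$ over the weights and a uniform $x$. Put $h_i=L-1-|A_i|$, and list the positions by decreasing round. The $j$th position in this list has $h_i\ge\max(j,m)-1$. Hence

$$
\sum_iV^{-h_i/2}\le CmV^{(1-m)/2},\qquad \sum_{i\text{ not in the last round}}V^{-h_i/2}\le CV^{-m/2}. \tag{18}
$$

A mean-one gamma variable $\xi$ of shape $\beta\ge\alpha$ satisfies

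$$
\|\xi-1\|_r+\|\log\xi\|_r\le C_r\beta^{-1/2}. \tag{19}
$$

This holds because both variables have mean $O(1/\beta)$ and $k$th cumulant $O(\beta^{1-k})$ for $k\ge2$. By Stirling's bound, the density of $\log\xi$ is at most $\sqrt{\beta/2\pi}$.

Define

$$
U_i=\max(1,z_i)^\Lambda\,\mathrm{av}_iz_i^2,\qquad E_i=U_i\big(|\log z_i|+\mathrm{av}_i(U_i|\log z_i|)\big).
$$

Jensen's inequality gives $\mathrm{av}_iz_i^\lambda\ge1$ for $\lambda\ge1$, and $\mathrm{av}_iz_i^\lambda\ge(\mathrm{av}_iz_i^2)^{\lambda-1}$ for $\lambda\le1$. So $\max(1,u_i)\le U_i$ on $[0,\Lambda]$. Using (3), (19) and $u_i|_{\lambda=0}=1$,

$$
|\dot u_i|\le E_i,\qquad |u_i-1|\le\Lambda E_i,\qquad \|E_i\|_r\le C_rV^{-h_i/2}.
$$

The last bound also uses the following moment estimate. The variable $z_i/V$ is Beta$(\beta,(V-1)\beta)$ with $\beta=\alpha V^{h_i}$. So $\|z_i\|_r\le1+r/\beta$ for integers $r\ge1$, and Hölder's inequality gives

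$$
\|U_i\|_r\le2^{1/r}\exp(Cr2^{-h_i}).
$$

Apply Hölder's inequality again, with exponent $2rj^2$ for the $j$th position. Since $\sum_jj^22^{-j}<\infty$, we obtain $\|\prod_iU_i\|_r\le C_r$. Thus $\mathcal E_K=\prod_iU_i\sum_iE_i$ satisfies

$$
|\dot\rho_K|\le\mathcal E_K,\qquad|\rho_K-1|\le\Lambda\mathcal E_K,\qquad\|\mathcal E_K\|_r\le C_r\,mV^{(1-m)/2}. \tag{20}
$$

**Step 3: remove the denominator.** We have

$$
\rho\ge\Pr(m>\theta L)-\Lambda\,\mathbb E_K[\mathbf 1_{m>\theta L}\,\mathcal E_K].
$$

The subtracted term has $r$-norm at most $C_rLV^{(1-\theta L)/2}$. Apply Markov's inequality with $r>4/\theta$, and take a union bound over the $V^L$ sequences. With probability tending to one, $\rho\ge1/2$ for all $x$ and all $\lambda\le\Lambda$. On that event,

$$
|\langle W\dot\rho/\rho\rangle-\langle W\dot\rho\rangle|\le2\Lambda\,\langle W(\mathbb E_K\mathcal E_K)^2\rangle.
$$

By (16) and (20), the right side has mean $o(\sigma)$.

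**Step 4: linearize each path.** Since $\langle\rho_K\rangle=1$, we have $\langle W\dot\rho_K\rangle=\langle(W-1)\dot\rho_K\rangle$. Telescoping the product $\prod_{j\ne i}u_j$ twice gives

$$
\dot\rho_K=\sum_i\dot u_i+\sum_{i\ne j}\dot u_i(u_j-1)+R_K,\qquad |R_K|\le\Lambda^2\prod_lU_l\sum_{i,j,k\text{ distinct}}E_iE_jE_k.
$$

We bound the expected supremum over $\lambda$ of the absolute contribution of each nonlinear term to $\langle(W-1)\dot\rho_K\rangle$.

- *The remainder.* By (18), it contributes at most $Cm^3V^{3(1-m)/2}$ if $m\ge2$, and at most $CV^{-1}$ if $m=1$.
- *Pairs with $m\ge3$.* The function $\dot u_i(u_j-1)$ does not depend on at least $m-2$ coordinates of the last round. Average $W-1$ over those coordinates first. By (18) and (19), these pairs contribute at most $Cm^2V^{1-m}V^{-(m-2)/2}$.
- *Pairs with $m\le2$, not both in the last round.* By (18), they contribute at most $CV^{1-m}V^{-1/2}$.
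- *The pair forming the last round when $m=2$.* Fix the other coordinates. Then $W-1$ is a $V\times V$ matrix $\Xi$ with independent centered entries, $\dot u_i$ depends only on the row, and $u_j$ depends only on the column. The average over $x_i,x_j$ is at most $\Lambda V^{-1}\|\Xi\|_{\rm op}(\mathrm{av}_iE_i^2\,\mathrm{av}_jE_j^2)^{1/2}$. Since $\mathbb E\|\Xi\|_{\rm op}^4\le\mathbb E\,\mathrm{tr}\big((\Xi\Xi^\top)^2\big)\le CV^3$, the contribution is at most $CV^{-5/4}$.

Each bound is at most $Cm^3V^{-m/8}V^{1-m}$. By (17), their average over paths is $o(\sigma)$.

**Step 5: the linear terms are positive.** Since $\mathrm{av}_i\dot u_i=0$, the $i$th linear term is $\langle W_{A_i}\,\mathrm{av}_i(z_i\dot u_i)\rangle$. View $z_i$ and $u_i$ as functions of the symbol at position $i$. By (3),

$$
\mathrm{av}_i(z_i\dot u_i)=\frac1{2V^2}\sum_{v\ne v'}u_i(v)u_i(v')\big(z_i(v)-z_i(v')\big)\log\frac{z_i(v)}{z_i(v')}\ge0.
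$$

For each path, keep only one position $i$ of the last round. We use

$$
u_i\ge\frac{\min(1,z_i)^\Lambda}{\mathrm{av}_iz_i^\Lambda},\qquad (a-b)\log(a/b)\ge\min(a,b)\log^2(a/b).
$$

For all $\lambda\le\Lambda$, the path average of the linear terms is then at least $\sigma/4$ times a weighted average of

$$
S=W_{A_i}\,\frac{\min(1,z_i(v),z_i(v'))^{2\Lambda+1}}{(\mathrm{av}_iz_i^\Lambda)^2}\;V^{m-1}\log^2\frac{z_i(v)}{z_i(v')}.
$$

The averaging weights are deterministic. The path has law $\nu(K)V^{1-m}/\sigma$, while $x$ and the pair $v\ne v'$ are uniform.

By (19), the logarithms of $W_{A_i}$, $z_i(v)$ and $z_i(v')$ are uniformly tight. The mean of $\mathrm{av}_iz_i^\Lambda$ is bounded. The ratio $z_i(v)/z_i(v')$ is a ratio of independent gamma variables of shape $\alpha V^{m-1}$, so $V^{(m-1)/2}$ times its logarithm has a uniformly bounded density. Hence $\Pr(S<t)\le\omega(t)$ uniformly in all indices, where $\omega(t)\to0$ as $t\to0$.

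Apply Markov's inequality to the total weight of the indices with $S<t$. The weighted average is at least $t/2$ with probability at least $1-2\omega(t)$.

Combining Steps 3–5, (15) is at least $t\sigma/16$ on all of $[0,\Lambda]$ with probability at least $1-2\omega(t)-o(1)$. Since $t>0$ is arbitrary, the proof is complete. ∎

### A.7 Proof of Proposition 2: smoothing and entropy loss

Put $c=\sum_k\delta_k^2\in(0,1)$, and name two of the symbols $0$ and $1$.

**(i) Smoothing can help.** First take $L=2$, with marginals $P_1$ and $P_2$. Define $R=P/(P_1\otimes P_2)$ and

$$
\Theta(x)=\log R(x)+\tfrac12\big[H(X_2\mid x_1)-H(X_2)+H(X_1\mid x_2)-H(X_1)\big].
$$

Then $\mathbb E_P\Theta=0$. At $\lambda=1$, the score $\partial_\lambda\log Q_\lambda^K$ of a simultaneous draw has $P$-mean zero. The two sequential orders have equal posterior probabilities, which total $(1-c)R/(c+(1-c)R)$. Their average score exceeds the simultaneous score by $\Theta$. Subtracting $(1-c)\mathbb E_P\Theta=0$ gives

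$$
-D'(1)=c(1-c)\,\mathbb E_P\Big[\frac{R-1}{c+(1-c)R}\,\Theta\Big]. \tag{21}
$$

Let $b=1/20$, and evaluate the right side at

$$
P(1,0)=\epsilon,\qquad P(0,0)=(1-\epsilon)(1-b),\qquad P(0,1)=(1-\epsilon)b.
$$

As $\epsilon\to0$, the last two cells have $R-1=O(\epsilon)$ and $\Theta\to0$. They contribute $o(\epsilon)$. The first cell has $R\to1/(1-b)>1$ and

$$
\Theta\to-\log(1-b)-\tfrac12H(\mathrm{Bern}(b))<0.052-0.099<0.
$$

So the right side of (21) is negative for small $\epsilon$.

Now mix in a small amount of the uniform law. The three cells above vary continuously. Every other cell contributes $O\big(P(x)(1+|\log P(x)|)\big)\to0$, because $P\le R\le1/P$. This gives a full-support target with $D'(1)>0$.

Appending independent uniform tokens leaves $D$ unchanged, which covers all $L$. Since $D'(1)$ is continuous on full-support targets, the inequality holds on an open set.

**(ii) Entropy can fall.** Let $U$ be uniform on $\mathcal V$, and let $\mathbf e_0$ be the point mass at $0$. Define two laws.

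- Under $P^{=}$, the first two tokens are uniform on $\{00,11\}$. The others are independent with law $U$.
- Under $P^{\ne}$, the first two tokens are uniform on $\{01,10\}$. The others are independent with law $(\mathbf e_0+U)/2$.

Take $P\propto P^{=}+\epsilon P^{\ne}+\epsilon^2U^{\otimes L}$. As $\epsilon\to0$, we have $H(P)\to\log2+(L-2)\log V$.

The limiting sampler uses the conditionals of $P^{=}$ until the first two tokens are visible and unequal. From then on it uses those of $P^{\ne}$. These two tokens disagree with probability $c/2$. Given disagreement, each other token is revealed after them with probability

$$
r=c^{-1}\sum_k\delta_k^2(1-a_k)>0.
$$

Its conditional law is therefore $\frac r2\mathbf e_0+(1-\frac r2)U$.

Write the entropy of this law as $\log V-\Delta_V$. Then $\Delta_V>0$ for each $V$, and $\Delta_V\ge\frac r2\log V-\log2$. So $\Delta_V\ge\gamma'\log V$ for all $V\ge2$, with $\gamma'>0$ depending only on the grid. By subadditivity of entropy,

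$$
\lim_{\epsilon\to0}H(\pi_1)\le2\log2+(L-2)\big(\log V-\tfrac c2\Delta_V\big).
$$

Since $\log2<1$, the claim holds for small $\epsilon$ with $\gamma=c\gamma'/2$. ∎
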